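# The Bandwidth Cost of Trusting One Server in Private Messaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuvuzela hides who talks to whom as long as any one of its servers is honest, but it routes every message through every server. Its designers asked whether this load can be spread out. We prove two barriers to doing so under the same trust assumption. Both allow arbitrary coding and trusted preprocessing, and both require only differential privacy.

The first barrier is unconditional. It covers statistically private protocols in which each client transmits once per round. Suppose $n$ senders have $\ell$-bit messages, the privacy and delivery parameters are nontrivial constants, and $\ell$ exceeds a constant. Then either every server sends $\Omega(n\ell)$ bits or clients need $\Omega(\sqrt n\,\ell)$ bits of bandwidth. A protocol with trusted setup shows that the square root is tight up to a logarithmic factor.

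The second barrier covers computational privacy and interactive clients. Suppose a protocol tolerates senders going offline, senders transmit $n^{o(1)}$ times, $e^\varepsilon=n^{o(1)}$, and $\delta$ is negligible. If the honest server and a receiver take in $n^{1-\Omega(1)}$ bits, then the protocol yields single-server private information retrieval with sublinear download and negligible leakage. The converse also holds.

## 1 Introduction

A private messaging system must deliver Alice's message to Bob without revealing that the two are in contact. If at most one server can be trusted, there are three familiar ways to do this. The system can send everything to every user. It can let users fetch messages by single-server private information retrieval (PIR), as Pung does [2]. Or it can make every server handle traffic for every user.

Vuvuzela [27] made the third approach practical for millions of users by relaxing privacy to differential privacy. Its authors named server bandwidth as a limitation, and proposed looking for a design in which a message need not visit every server. Stadium [26], Karaoke [20], Atom [18] and XRD [19] achieve this by assuming that a constant *fraction* of the servers is honest.

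Was that concession necessary? For a mixnet it clearly is, since a message that avoids the only honest server is never mixed. But servers can also add messages together, cancel pads, or issue short corrections that affect all users at once. Differential privacy allows some leakage, and Alice and Bob may share secrets. The lower bounds we know for anonymous communication do not exclude a protocol that combines these freedoms to spread the load.

This paper bounds what such protocols can achieve. Our contributions are:

- **An unconditional bandwidth bound** (Theorem 1). Consider a statistically private protocol whose clients transmit once per round. Suppose senders upload $U$ bits, receivers download $D$ bits, and the honest servers together send $B$ bits. If $\varepsilon$ is constant, the delivery probability exceeds $\delta$ by a constant, and $\ell$ exceeds a constant, then
$$B+D+\sqrt{nUD}=\Omega(n\ell).$$
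With lightweight clients and any $h$ of $N$ servers honest, total server bandwidth is therefore $\Omega(n\ell N/h)$.
- **A matching protocol** (Theorem 2). After a trusted setup, pads and XOR suffice to deliver all messages with no honest server. For error $2^{-\sigma}$, where $\sigma\ge\log n$, client bandwidth is $O(\sqrt{\sigma n}+\sigma)\,\ell$.
- **An equivalence with PIR** (Theorem 3). Consider computationally private protocols that tolerate senders going offline, with negligible $\delta$ and with $e^\varepsilon$ and the number of sender transmissions both $n^{o(1)}$. Such a protocol can keep the incoming traffic of the honest servers and a receiver at $n^{1-\Omega(1)}$ if and only if single-server PIR with polynomially sublinear download exists.

## 2 Motivation and Goals

### 2.1 Motivation

If Bob's choice of partner had to be hidden from the senders themselves, a lower bound would be easy. The senders' messages would form a database, and Bob and the honest server together would be a PIR client.

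Vuvuzela promises less: Alice and Bob are protected only when both are honest. The difference matters. Suppose every sender shares a pad with every receiver and uploads all $n$ pads, XORing her message into her partner's pad. An untrusted server gives each receiver the XOR of the entries addressed to him. This protocol is perfectly private, trusts no server, and has a download of only $\ell$ bits, which would be impossible for PIR.

The protocol has two weaknesses. Its uploads are long, and Bob must learn exactly which senders were online. Our two barriers show that neither weakness is an accident.

### 2.2 System model

There are $n$ senders, $n$ receivers and $N$ servers, with $n$ even. A *pattern* $\pi$ is a set of disjoint sender–receiver pairs. Each paired sender has an $\ell$-bit message, and unpaired clients are idle.

A trusted *setup* is told $\pi$, but not the messages. It gives each party a finite initial state that includes all of that party's coins. Setup is free and otherwise arbitrary. It can stand for a key infrastructure, a dialing protocol, or one-time pads that replace layers of onion encryption.

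A protocol *delivers with probability $p$* if, for every pattern and independent uniform messages, each paired receiver outputs his partner's message with probability at least $p$.

Bandwidth limits are worst-case and include addresses and timing. A party sends or receives $B$ bits if the whole record of that traffic can be encoded in $B$ bits. Logarithms are base 2.

### 2.3 Security goals and threat model

Let $S$ be the set of honest servers. The adversary's *view* against a pair $(i,j)$ consists of all network traffic, together with the states and messages of every party except $i$, $j$ and $S$. Corrupt parties follow the protocol, which only strengthens our lower bounds.

**Definition 1.** *A protocol is $(\varepsilon,\delta)$-private with honest set $S$ if, for every pattern $\pi$, every pair $(i,j)\in\pi$, all messages, and every set $E$ of views against that pair,*
$$\Pr[\mathrm{View}(\pi)\in E]\le e^{\varepsilon}\Pr[\mathrm{View}(\pi\setminus\{(i,j)\})\in E]+\delta .$$

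This asks only that one conversation be deniable for one round. A Vuvuzela-style $(\varepsilon,\delta)$ guarantee implies it, at worst with parameters $2\varepsilon$ and $(1+e^\varepsilon)\delta$, since two users change their actions. Vuvuzela's trust assumption requires it for every single-server set $S$.

## 3 An Unconditional Bound

### 3.1 Overview

Call a protocol *one-shot* if, after setup, each client transmits once, before receiving anything. The servers then interact arbitrarily and reply. Vuvuzela's conversation protocol has this form.

**Theorem 1.** *Consider a one-shot protocol for messages of $\ell\ge15$ bits that delivers with probability $p$ and is $(\varepsilon,\delta)$-private with honest set $S$. Suppose each sender uploads $U\ge 1$ bits, each receiver downloads $D\ge1$ bits, and $S$ sends $B$ bits in total to the other parties. Then*
$$B+e^{\varepsilon}D+\sqrt{2e^{\varepsilon}nUD}\;\ge\;\frac{g\,n\ell}{20},
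\qquad\text{where } g=p-\delta-(e^\varepsilon+2)\,2^{-\ell/5}.$$

Vuvuzela's method is to identify the observable variables and hide them. We exhibit one that cannot be hidden: the information that Alice's upload carries about Bob's download, under suitable conditioning.

The obvious choices of conditioning fail. With none, Alice's upload may be independent of Bob's download even when they talk, because it is masked by pads that others cancel. Conditioned on all other traffic, Bob's download may depend fully on every idle sender, as in §2.1.

We therefore withhold the uploads of a random number of idle *decoys*, which dilutes the influence of an idle Alice. We also reveal the secrets of a random number of other conversations. After that, the decoys and the honest servers have little left to contribute to Alice's conversation.

### 3.2 Finding an observable variable

Let $m=n/2$, and fix an integer $1\le w\le m$. A *scenario* consists of three independent uniform choices:

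- an ordering $a_1,\dots,a_m,d_1,\dots,d_m$ of the senders;
- an index $t\in\{1,\dots,m\}$;
- a number $r\in\{0,\dots,w-1\}$.

Alice is $a_t$, Bob is receiver $t$, and the decoys are $d_1,\dots,d_r$. In *world 1*, sender $a_k$ talks to receiver $k$ for every $k\le m$, with independent uniform messages. *World 0* is the same, except that Alice and Bob are idle.

For a fixed scenario, write $P_b$ and $I_b$ for probability and mutual information in world $b$. Define:

- $V$: the states of the servers outside $S$, and all receivers' transmissions;
- $H_k$: the states of $a_k$ and receiver $k$, and their message, with $H=H_t$;
- $u$: Alice's upload;
- $T$: Bob's download;
- $Y$: the tuple of $V$, of $H_1,\dots,H_{t-1}$, and of the uploads of all senders other than Alice and the decoys.

The triple $(T,u,Y)$ is a function of the view against Alice and Bob.

**Lemma 1.** *On average over the scenario,*
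$$\mathbb E\,I_1(H;T\mid u,Y)\le\frac{B+(w-1)U}{m}
\qquad\text{and}\qquad
\mathbb E\,I_0(u;T\mid Y)\le\frac Dw .$$

*Proof.* For the first bound, fix the ordering and $r$. World 1 does not depend on $t$. Let $C$ consist of $V$ and the uploads of all non-decoys. Let $W$ consist of the decoys' uploads and everything that $S$ sends to other parties.

Then $(u,Y)$ is the same data as $(C,H_1,\dots,H_{t-1})$. Every receiver's download is a function of $(C,W)$, because the coins of the servers outside $S$ are in $V$. Hence
$$\sum_{t=1}^m I_1(H;T\mid u,Y)\le\sum_{t=1}^m I_1(H_t;W\mid C,H_1,\dots,H_{t-1})\le B+rU,$$
where the last step uses the chain rule and the length of $W$. Dividing by $m$ gives the first bound.

For the second bound, fix $t$ and the senders $a_k$ for $k\ne t$. This fixes world 0, in which $m+1$ senders are idle. Let $e_1,\dots,e_{m+1}$ be a uniform ordering of them. For each $r$, the sequence $(d_1,\dots,d_r,a_t)$ is distributed as $(e_1,\dots,e_{r+1})$.

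Let $u_k$ be the upload of $e_k$. Let $Z$ consist of $V$, of $H_1,\dots,H_{t-1}$, and of the uploads of all senders other than $e_1,\dots,e_w$. The average of $I_0(u;T\mid Y)$ equals the expectation, over this ordering, of
$$\frac1w\sum_{k=1}^{w}I_0(u_k;T\mid Z,u_{k+1},\dots,u_w)=\frac1w\,I_0(u_1,\dots,u_w;T\mid Z)\le\frac Dw.\qquad\square$$

### 3.3 Using differential privacy

Differential privacy does not preserve mutual information, so we compare the two worlds through likelihood ratios.

**Lemma 2.** *In every scenario, $I_1(H;T\mid u,Y)+e^\varepsilon I_0(u;T\mid Y)\ge g\ell/10$.*

*Proof.* We use the following tail bound. For distributions $P,Q$, the ratio $R=P/Q$, and any $s>1.5$,
$$P[R>2^s]\le\frac{\mathrm{KL}(P\|Q)}{s-1.5}.\tag{1}$$
To see this, note that $\log R+(1/R-1)\log e$ is nonnegative, has $P$-expectation at most $\mathrm{KL}(P\|Q)$, and exceeds $s-1.5$ when $R>2^s$.

Write $\eta_1=I_1(H;T\mid u,Y)$, $\eta_0=I_0(u;T\mid Y)$ and $s=\ell/5$. Define $Q$ by drawing $(H,u,Y)$ from world 1 and then drawing $T$ from $P_0(T\mid Y)$, chosen arbitrarily where it is undefined.

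The protocol is one-shot, so Alice's message is independent of the pair consisting of $Y$ and Bob's state. Under $Q$, Bob therefore outputs her message with probability at most $2^{-\ell}$.

The ratio $P_1/Q$ is the product of four factors:
$$R_1=\frac{P_1(T\mid H,u,Y)}{P_1(T\mid u,Y)},\quad
R_2=\frac{P_1(T,u,Y)}{P_0(T,u,Y)},\quad
R_3=\frac{P_0(u,Y)}{P_1(u,Y)},\quad
R_4=\frac{P_0(T\mid u,Y)}{P_0(T\mid Y)}.$$
By (1), $P_1[R_1>2^s]\le\eta_1/(s-1.5)$. By Markov's inequality, $P_1[R_3>2^s]\le2^{-s}$.

Let $E$ be the set of values $(T,u,Y)$ that have $P_0$-probability zero, or have $R_2>2^s$, or have $R_4>2^s$. Markov's inequality and (1) give $P_0(E)\le2^{-s}+\eta_0/(s-1.5)$. The adversary can observe $E$, so $P_1(E)\le e^\varepsilon P_0(E)+\delta$.

Outside these three events, $P_1\le2^{4s}Q$ pointwise. That region contributes at most $2^{4s-\ell}=2^{-s}$ to Bob's success probability in world 1. Adding up,
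$$p\le\delta+(e^\varepsilon+2)2^{-s}+\frac{\eta_1+e^\varepsilon\eta_0}{s-1.5}.$$
Finally, $s-1.5\ge\ell/10$ because $\ell\ge15$. $\square$

*Proof of Theorem 1.* The two lemmas give, for every integer $1\le w\le n/2$,
$$\frac{g\ell}{10}\le\frac{2B}{n}+\frac{2(w-1)U}{n}+\frac{e^\varepsilon D}{w}.$$
Let $x=\sqrt{e^\varepsilon nD/(2U)}$ and $w=\min(\lceil x\rceil,n/2)$. Then $w-1\le x$ and $1/w\le1/x+2/n$. Substituting and multiplying by $n/2$ proves the theorem. $\square$

### 3.4 Summary: bandwidth needed by servers

**Corollary 1.** *Consider a one-shot protocol that is $(\varepsilon,\delta)$-private for every honest set of $h$ out of $N$ servers. Suppose $\varepsilon=O(1)$, $g=\Omega(1)$, $\ell\ge15$, and $U,D=o(\sqrt n\,\ell)$. Then the servers' sending limits sum to $\Omega(n\ell N/h)$. For $h=1$, every server's limit is $\Omega(n\ell)$.*

*Proof.* Apply Theorem 1 to the $h$ servers with the smallest limits. $\square$

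Vuvuzela, with its encryption idealized, meets the bound for $h=1$ up to a constant factor once real traffic dominates cover traffic and messages dominate onion headers.

For a numerical example, take $n=10^6$, 512-byte messages, $U=D=2\ell$, $\varepsilon=\ln3$ and $p-\delta\ge0.99$. Each server needs more than 22 MB of outgoing bandwidth per round, however many servers are added.

## 4 A Matching Protocol

The square root in Theorem 1 cannot be improved. The following protocol arranges DC-net slots [7] in a grid.

Fix positive integers $a,b,\sigma$, and let
$$z=\lceil 6n/(ab)\rceil+\sigma+\lceil\log ab\rceil .$$
The grid has $a$ rows and $b$ columns, and each cell has $z$ slots.

1. **Setup.** Publicly assign each sender a uniform row and each receiver a uniform column, all independently. Each pair in $\pi$ thus has a cell. If some cell has more than $z$ pairs, treat everyone as idle. Otherwise, secretly give the pairs in each cell uniformly random distinct slots. Give each sender an independent $\ell$-bit pad for every slot in her row. Give each paired receiver all the pads for his slot.
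2. **Upload.** Each sender uploads all her pads. A paired sender first XORs her message into the pad for her slot.
3. **Download.** An untrusted server XORs together the uploads for each slot, and sends each receiver the results for his whole column. A paired receiver removes the pads from his slot.

**Theorem 2.** *This protocol is one-shot, delivers with probability $1-2^{-\sigma}$, and is $(0,2^{-\sigma})$-private with no honest server. It has $U=bz\ell$ and $D=az\ell$. In particular, if $\sigma\ge\log n$ and $ab=\Theta(n/\sigma)$, then $UD=O(\sigma n\ell^2)$.*

*Proof.* The pairs are disjoint, so they fall into independent uniform cells. The mean load of a cell is at most $z/6$, so a Chernoff bound shows that it overflows with probability at most $2^{-z}$. Some cell overflows with probability at most $ab\,2^{-z}\le2^{-\sigma}$. Without overflow, each used slot contains exactly one message, which its receiver recovers.

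For privacy, use the same rows and columns for $\pi$ and for $\pi$ without Alice and Bob. Suppose $\pi$ does not overflow. Deleting their pair from a uniform slot assignment leaves a uniform assignment for the other pairs, so we can use the same slots for those pairs in both executions.

No corrupt party holds Alice's pad for her own slot. Shifting this uniform pad by her message therefore makes the two views identical. $\square$

If the server also sends each receiver an $n$-bit list of the senders it heard from, the protocol tolerates senders going offline. We show next that, without PIR, nearly this many bits are needed.

## 5 Computational Privacy

### 5.1 Overview

We now allow computational privacy and interactive clients. All algorithms, including setup, run in time polynomial in $n$, which also serves as the security parameter. Key lengths can be a small power of $n$.

A protocol runs in synchronous steps. Senders transmit in $\rho$ fixed steps, while receivers and servers may transmit at any time.

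A *blocking schedule* assigns each sender $i$ a number $k_i\in\{0,\dots,\rho\}$. Only her first $k_i$ transmissions arrive, although the adversary sees them all. Vuvuzela's adversary has this power.

A protocol *tolerates churn* if, under every schedule, each pair whose sender has $k_i=\rho$ has delivery probability at least $3/4$. It is *computationally $\varepsilon$-private* if, under every schedule, Definition 1 holds with negligible $\delta$ for events decided by polynomial-size circuits.

By *PIR* we mean a polynomial-time, possibly interactive protocol in which a client retrieves one bit of an $L$-bit database with negligible error. For any two indices, the views of a semi-honest server must be indistinguishable to circuits of size polynomial in $L$. The *download* is the number of bits that the server sends. The upload is unrestricted.

**Theorem 3.** *Let $0<\beta<\gamma<1$ be constants.*

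*(a) Suppose a churn-tolerant protocol is computationally $\varepsilon$-private with honest set $S$, where $\rho$ and $e^\varepsilon$ are $n^{o(1)}$. If $S$ and some receiver together receive at most $n^{1-\gamma}$ bits, then there is a PIR protocol with download $O(L^{1-\beta})$.*

*(b) Conversely, PIR with download $L^{1-\gamma}$ gives a churn-tolerant, computationally $0$-private protocol for one-bit messages, with $\rho=1$. It uses one untrusted server, the other servers receive nothing, and each receiver receives $n^{1-\gamma}$ bits.*

For part (a), the PIR server cannot play the senders, because privacy depends on Alice's secrets. Instead, the client plays every sender who might be Alice, and the server encodes its database by *blocking* some of them. Bob then learns one database bit from whether his message arrives. The blocking attack that motivates Vuvuzela's cover traffic thus becomes a retrieval protocol.

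### 5.2 From blocking to retrieval

A *weak PIR* with advantage $\kappa$ takes as client input an index $j$ or a dummy symbol $\bot$. For every database $x$ and index $j$, it returns $x_j$ with probability at least $1/2+\kappa$. For every polynomial-size circuit $C$, the server's views satisfy
$$\Pr[C(\mathrm{view}_j)=1]\le e^\varepsilon\Pr[C(\mathrm{view}_\bot)=1]+\mathrm{negl}(n).\tag{2}$$

**Lemma 3.** *Under the hypotheses of Theorem 3(a), for large $n$ there is a weak PIR for $n'=\lfloor n/\rho\rfloor$ bits with download $n^{1-\gamma}$ and advantage $1/(10\rho)$.*

*Proof.* Let Bob be the receiver in the hypothesis. The client makes the following independent uniform choices:

- disjoint ordered groups $G_1,\dots,G_\rho$ of $n'$ senders each;
- an index $\tau\in\{1,\dots,\rho\}$;
- a bit for each sender in the groups other than $G_\tau$;
- a mask $r\in\{0,1\}^{n'}$.

The $k$th member of $G_\tau$ is assigned the bit $x_k\oplus r_k$. A member of $G_{\tau'}$ with bit $y$ gets her first $\tau'-1+y$ transmissions through. Senders in no group get none through.

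On input $j$, Alice is the $j$th member of $G_\tau$. The pattern consists of Alice and Bob alone, and her message $M$ is uniform. On input $\bot$, the pattern is empty.

The client runs setup and simulates everyone until the $\tau$th transmissions have been sent. This does not require $x$. It then gives the server the four choices above, all messages in transit, and the current states of all parties except $S$, Bob and the members of $G_\tau$.

From then on, the server enforces the schedule and plays the parties whose states it holds, while the client plays $S$ and Bob. Nobody needs to play $G_\tau$, since none of its later transmissions arrive. The server sends only what $S$ and Bob receive. The client outputs $r_j\oplus1$ if Bob outputs $M$, and $r_j$ otherwise.

*Privacy.* The four choices are independent of the client's input. Fixing them fixes the schedule and Alice's identity. The server's view is then efficiently computable from the view against Alice and Bob, by the same function on inputs $j$ and $\bot$. This gives (2).

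*Correctness.* Because of the mask, all the senders' bits are uniform and independent, for every $x$. Let $f(\tau,y)$ be the probability that Bob outputs $M$, given $\tau$ and Alice's bit $y$. If nothing from Alice arrives, Bob's output is independent of $M$, so $f(1,0)\le1/2$. Churn tolerance gives $f(\rho,1)\ge3/4$.

We claim that $|f(\tau,1)-f(\tau+1,0)|=O(1/\sqrt{n'})$. In both cases exactly $\tau$ of Alice's transmissions arrive. Let $N_k$ be the number of ones in group $k$. The vector $(N_1,\dots,N_\rho)$ determines how many senders get each number of transmissions through.

Given this vector, the schedule is uniform among schedules with those counts, and Alice is uniform among the senders with $k_i=\tau$. This holds in both cases, because the groups are uniformly random. Moreover, fixing one bit moves the distribution of the vector by $O(1/\sqrt{n'})$ in total variation from a product of binomials. The claim follows.

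Telescoping, the client is correct with probability
$$\frac12+\frac1{2\rho}\sum_{\tau=1}^{\rho}\bigl(f(\tau,1)-f(\tau,0)\bigr)\ge\frac12+\frac1{2\rho}\Bigl(\frac14-O(\rho/\sqrt{n'})\Bigr)\ge\frac12+\frac1{10\rho}.\qquad\square$$

### 5.3 Removing the leakage

**Lemma 4.** *A weak PIR for $n'=n^{1-o(1)}\le n$ bits with download $n^{1-\gamma}$, where $e^\varepsilon$ and $1/\kappa$ are $n^{o(1)}$, implies PIR with download $O(L^{1-\beta})$ for every $\beta<\gamma$.*

*Proof.* See Appendix A. $\square$

*Proof of Theorem 3.* Part (a) follows from Lemmas 3 and 4.

Part (b) is the usual construction of messaging from PIR [2]. Setup gives each sender a one-bit pad, and gives each paired receiver his partner's index and pad. Each sender uploads her pad, XORed with her message if she has one. The server stores these $n$ bits, using zero for blocked senders. Each receiver privately retrieves his partner's bit, or the first bit if he is idle.

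Alice's upload is uniform in both worlds of Definition 1, and PIR hides Bob's index. $\square$

## 6 Discussion and Limitations

**Scope of Theorem 1.** The theorem requires statistical privacy and one-shot clients. It applies to a deployed system only when that system's cryptography can be idealized as correlated randomness. We have not proved the $\Omega(n\ell)$ bound for interactive clients.

**Scope of Theorem 3.** Its threshold is about one bit per sender, not one message per sender. In terms of received bits this is the right threshold. The protocol of §4 with $a=1$, $b=n$ and the list of online senders tolerates churn with download $n+O((\sigma+\log n)\ell)$, and uses no computational assumption. Without the list, the same protocol shows that churn tolerance is a necessary hypothesis.

**What it means to imply PIR.** PIR with sublinear download implies oblivious transfer [12], and there are black-box barriers to building it from trapdoor permutations [16]. It can be built from specific assumptions, including decisional Diffie–Hellman [13]. Theorem 3 says that a lightly loaded design must contain this stronger primitive. Our security reduction is non-uniform, and we do not claim a formal oracle separation.

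**Honest users.** As in Vuvuzela, the adversary may control every client except Alice and Bob. The bounds do not apply if many users can be trusted to mix for one another.

**The matching protocol.** Theorem 2 establishes tightness, and is not a proposed system. It needs a trusted setup that knows the pattern, and a malicious sender can jam her row.

## 7 Related Work

**Messaging systems.** Parallel mixnets [18, 19, 20, 26] take $h=\Omega(N)$. Corollary 1 shows that, in its model, reducing each server's load by a factor $k$ requires $\Omega(k)$ honest servers.

Pung [2] trusts no server and uses PIR, whose computational cost can be made nearly linear in total under Ring-LWE [21]. Bunn, Kushilevitz and Ostrovsky [6] obtain a nearly linear untrusted router from a trusted setup and rate-1 oblivious transfer, which is itself a strong form of PIR. Our grid borrows pads from DC-nets [7], and the idea of intersecting sets of square-root size from XRD [19].

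**Lower bounds for anonymity.** Das et al. [11] relate latency to dummy traffic in a packet-forwarding model. Ando, Lysyanskaya and Upfal [1] prove a superlogarithmic per-party cost for onion routing against active adversaries. Kuhn, Kitzing and Strufe [17] survey such bounds. To our knowledge, no earlier result forces linear traffic through a single honest server for differentially private messaging with arbitrary coding.

**Lower bounds for retrieval and secure computation.** The closest precedents are the linear bound for information-theoretic single-server PIR [8], and the communication bounds of Damgård, Larsen and Nielsen for statistically secure computation with or without preprocessing [10]. These concern other tasks and stronger privacy, and §2.1 explains why the PIR argument does not carry over. Toledo, Danezis and Goldberg [25] study differentially private PIR. Patel, Persiano and Yeo [23] prove lower bounds for it when records are not coded.

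**Techniques.** The telescoping in Lemma 3 follows Cleve's argument about early aborts [9]. Lemma 4 combines three known tools. These are retrieval along random curves [4, 8], the dense model theorem [22, 24], and the decomposition of a noisy observation into a rare full leak and an input-independent part [3, 14]. Ishai et al. [15] earlier hid points of a curve among dummy queries, under a computational assumption.

## 8 Conclusion

Vuvuzela's bandwidth cost comes from its trust assumption, and is not specific to its chain of mixes. With statistical privacy and one-shot clients, every server needs bandwidth proportional to all messages, unless clients pay a square-root overhead. With computational privacy and churn, under the conditions of Theorem 3, keeping the honest server and a receiver polynomially below linear traffic is equivalent to single-server PIR. Within these models, a design that spreads the load must trust more servers, ask much more of its clients, or use PIR.

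## A Proof of Lemma 4

We first prove the form of the dense model theorem [22, 24] that we need. Write $P(C)$ for the probability that a circuit $C$ accepts a sample from $P$.

**Lemma 5.** *Let $P,Q$ be distributions on $\{0,1\}^v$, let $A\ge1$, let $0<\alpha<1$, and let $s$ be a circuit size. At least one of the following holds.*

1. *There is a distribution $P'\le AQ$, pointwise, that no circuit of size $s$ distinguishes from $P$ with advantage more than $\alpha$.*
2. *Some circuit $C$ of size $\mathrm{poly}(s,v,1/\alpha)$ has $P(C)\ge A\,Q(C)+\alpha/2$.*

*Proof.* Suppose the first statement fails. By the minimax theorem, some convex combination of size-$s$ circuits and their complements has expectation at least $\alpha$ higher under $P$ than under every distribution $P'\le AQ$.

By sampling and a union bound, an average $f$ of $O(v/\alpha^2)$ of these circuits approximates the combination within $\alpha/4$ everywhere. Thus $\mathbb E_Pf\ge\mathbb E_{P'}f+\alpha/2$ for every such $P'$.

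Choose $\theta$ with $Q[f>\theta]\le1/A\le Q[f\ge\theta]$. Take $P'\le AQ$ equal to $AQ$ on $\{f>\theta\}$, with its remaining mass on $\{f=\theta\}$. Then $\mathbb E_{P'}f=\theta+A\,\mathbb E_Q(f-\theta)_+$, and so
$$\mathbb E_P(f-\theta)_+\ge\mathbb E_Pf-\theta\ge A\,\mathbb E_Q(f-\theta)_++\alpha/2 .$$
Since $(f-\theta)_+=\int_0^1\mathbf 1[f>\theta+y]\,dy$, one of these threshold circuits satisfies the second statement. $\square$

*Proof of Lemma 4.* Let $A=e^\varepsilon$ and $t=\lceil\log^2n\rceil$. Fix a constant integer $c$ with $3/c<\gamma-\beta$.

**Encoding.** For an integer $a$, put $d=ca$ and $q=td+1$. Take the largest $a$ such that $(2q)^c\lceil\log 2q\rceil\le n'$, and a prime field $\mathbb F$ with $q<|\mathbb F|\le2q$. Then $a=n^{1/c-o(1)}$.

The server regards a database of $L=a^c=n^{1-o(1)}$ bits as a function on $\{1,\dots,a\}^c$. It extends this function to a polynomial $F:\mathbb F^c\to\mathbb F$ of total degree at most $d$. The table of $F$, padded to $n'$ bits, is the database for the weak PIR. Other database sizes are handled by padding.

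**Retrieval.** To retrieve $F(x)$, the client picks a uniformly random polynomial curve $\Gamma:\mathbb F\to\mathbb F^c$ of degree at most $t$ with $\Gamma(0)=x$. Any $t$ of the points $\Gamma(1),\dots,\Gamma(q)$ are uniform and independent.

The client reads $F$ at all $q$ points, obtaining each bit as the majority of $\lceil t/\kappa^2\rceil$ independent weak retrievals. By Hoeffding's inequality, all these reads are correct except with negligible probability. The polynomial $F\circ\Gamma$ has degree less than $q$, so interpolation gives $F(x)$.

Each point needs $R=\lceil\log|\mathbb F|\rceil\lceil t/\kappa^2\rceil=n^{o(1)}$ weak retrievals. Set
$$\eta=\frac1{12dR},\qquad K=\Bigl\lceil\frac{2At}{\eta^2}\Bigr\rceil .$$
The client places each weak retrieval at a uniform position in its own *batch* of $K$ independent sessions. The other sessions in the batch use input $\bot$.

There are $qRK\le n^{3/c+o(1)}$ sessions in total. The download is therefore $n^{1-\gamma+3/c+o(1)}=O(L^{1-\beta})$.

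**Privacy with bounded ratios.** Fix the database. Let $P_j$ and $Q$ be the distributions of the server's view of one session on inputs $j$ and $\bot$. Suppose first that each $P_j$ is replaced by some distribution $P'_j\le AQ$.

A batch for index $j$ then has density
$$\frac1K\sum_{k=1}^K\frac{P'_j(v_k)}{Q(v_k)}$$
with respect to $Q^K$, where $v_k$ is the view of the $k$th session. Under $Q^K$ the summands are independent, lie in $[0,A]$, and have mean 1. By a Chernoff bound, the density is below $1-\eta$ with probability at most $e^{-\eta^2K/(2A)}\le e^{-t}$.

Let $G$ be the event that the density is at least $1-\eta$ for every $j$. For large $n$, we have $Q^K(G)\ge1-ne^{-t}\ge1-\eta$. The distribution of a batch is thus pointwise at least $(1-2\eta)\,Q^K(\cdot\mid G)$, whatever its index.

We may therefore sample each batch by tossing an independent coin. With probability $1-2\eta$, the batch is drawn from $Q^K(\cdot\mid G)$. Otherwise, it is drawn from a distribution that depends on its index, and we call its curve point *exposed*.

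Points are exposed independently of each other and of $\Gamma$, each with probability at most $2\eta R=1/(6d)$. Since $q\le(t+1)d$, more than $t$ points are exposed with probability at most
$$\binom q{t+1}(6d)^{-(t+1)}\le(e/6)^{t+1}\le2^{-t}.$$
If at most $t$ points are exposed, the view is independent of $x$. The modified views for any two targets are therefore within statistical distance $2^{-t}$.

**Privacy of the real protocol.** Suppose that, for infinitely many $n$, a circuit of polynomial size $s$ distinguishes two targets on some database with inverse-polynomial advantage $\Delta$. Apply Lemma 5 to each $P_j$ and $Q$, with $\alpha=\Delta/(4qR)$. For large $n$, inequality (2) excludes the second statement, so we obtain distributions $P'_j\le AQ$.

Replace the $qR$ real sessions by samples from these distributions, one at a time. Each replacement changes the acceptance probability by at most $\alpha$, because the curve, the positions and all other sessions can be fixed as advice.

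Doing this for both targets gives $\Delta\le\Delta/2+2^{-t}$. This is a contradiction, since $2^{-t}$ is negligible. $\square$

## References

[1] M. Ando, A. Lysyanskaya, and E. Upfal. On the complexity of anonymous communication through public networks. ITC, 2021.

[2] S. Angel and S. Setty. Unobservable communication over fully untrusted infrastructure. OSDI, 2016.

[3] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[4] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.

[6] P. Bunn, E. Kushilevitz, and R. Ostrovsky. Anonymous permutation routing. TCC, 2023.

[7] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1(1), 1988.

[8] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45(6), 1998.

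[9] R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC, 1986.

[10] I. Damgård, K. G. Larsen, and J. B. Nielsen. Communication lower bounds for statistically secure MPC, with or without preprocessing. CRYPTO, 2019.

[11] D. Das, S. Meiser, E. Mohammadi, and A. Kate. Anonymity trilemma: Strong anonymity, low bandwidth overhead, low latency—choose two. IEEE S&P, 2018.

[12] G. Di Crescenzo, T. Malkin, and R. Ostrovsky. Single database private information retrieval implies oblivious transfer. EUROCRYPT, 2000.

[13] N. Döttling, S. Garg, Y. Ishai, G. Malavolta, T. Mour, and R. Ostrovsky. Trapdoor hash functions and their applications. CRYPTO, 2019.

[14] A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: From probing attacks to noisy leakage. EUROCRYPT, 2014.

[15] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. FOCS, 2006.

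[16] I. Haitner, J. J. Hoch, and G. Segev. A linear lower bound on the communication complexity of single-server private information retrieval. TCC, 2008.

[17] C. Kuhn, F. Kitzing, and T. Strufe. SoK on performance bounds in anonymous communication. WPES, 2020.

[18] A. Kwon, H. Corrigan-Gibbs, S. Devadas, and B. Ford. Atom: Horizontally scaling strong anonymity. SOSP, 2017.

[19] A. Kwon, D. Lu, and S. Devadas. XRD: Scalable messaging system with cryptographic privacy. NSDI, 2020.

[20] D. Lazar, Y. Gilad, and N. Zeldovich. Karaoke: Distributed private messaging immune to passive traffic analysis. OSDI, 2018.

[21] W.-K. Lin, E. Mook, and D. Wichs. Doubly efficient private information retrieval and fully homomorphic RAM computation from Ring LWE. STOC, 2023.

[22] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. CRYPTO, 2009.

[23] S. Patel, G. Persiano, and K. Yeo. What storage access privacy is achievable with small overhead? PODS, 2019.

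[24] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. FOCS, 2008.

[25] R. R. Toledo, G. Danezis, and I. Goldberg. Lower-cost ε-private information retrieval. PoPETs, 2016.

[26] N. Tyagi, Y. Gilad, D. Leung, M. Zaharia, and N. Zeldovich. Stadium: A distributed metadata-private messaging system. SOSP, 2017.

[27] J. van den Hooff, D. Lazar, M. Zaharia, and N. Zeldovich. Vuvuzela: Scalable private messaging resistant to traffic analysis. SOSP, 2015.
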